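# A Short Correctness Proof for MDP Compression Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

MDP Compression Planning (MCP), due to Likhachev, Gordon and Thrun, solves a stochastic shortest path problem by growing a small model out of deterministic searches. We give a short proof of its correctness theorem for finite MDPs with positive costs, using only the Bellman equation. The proof fixes one optimal compressed action per state and asks only whether the algorithm has found it yet. The value bounds hold for every tolerance $\delta\ge0$. For $\delta>0$, a run terminates if and only if it searches from states of infinite optimal cost finitely often, so it always terminates when no such state is reachable. Two examples show that the unrestricted termination claim is false. We also prove the guarantees of the search routine, one of which needs a condition on initial values, and the cost bound for the policy returned when $\delta$ is below the smallest action cost.

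&nbsp;

When a planner knows every action at a state, a Bellman backup turns lower bounds on the optimal cost into another lower bound. When it knows only some of the actions, the backup can overshoot, because the best action may be missing. MCP [8] is a planner of the second kind. Its actions are long deterministic paths followed by at most one stochastic step, and it discovers them a few at a time.

The main theorem of [8], its Theorem 2, says that MCP nevertheless stops with lower bounds that are nearly consistent along the greedy policy. That paper explains the algorithm through a *full compressed MDP* with the same values as the original problem, and it defers the proofs to a technical report [7]. We have not been able to obtain the report and know of no other proof, so we cannot offer a line-by-line comparison.

In this paper we prove the theorem with one invariant and one counting argument. We never construct the full compressed MDP, translate policies between models, or invoke convergence of value iteration. Our analysis of the search does not even use the order in which it expands states.

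The printed theorem places no restriction on $\delta$ or on states of infinite cost. We prove its inequalities in that generality. Its termination claim needs the qualifications in the abstract, as Section 3 shows.

## 1 The Missing-Action Problem

Suppose the start state $s$ offers a gamble and a detour. The gamble costs 1 and leads with equal probability to the goal or to a state $u$, from which the goal costs 10. The detour reaches the goal in two deterministic steps, costing 2 and then 1. The optimal cost is 3.

A search from $s$ with a zero heuristic finds the gamble first and may stop there. Once the planner learns the value of $u$, a backup over the known actions gives $s$ the value 6, which is too high.

MCP prevents this by having the search report a *limit*, here 2, which is a lower bound on everything it has not found. Backups are capped at the limit. While the detour is missing, the cap keeps the value at most 3. Once the detour is known, the minimum over known actions does so. Our proof applies this observation at every state.

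## 2 The Algorithm

Let $M$ be an MDP with finitely many states and actions, a start state $s_{\rm start}$, and a terminal goal $s_{\rm goal}$. Write $c(x,a)$ for the expected cost of action $a$ at $x$, and $c_{\min}>0$ for the smallest such cost. For a function $w$ from states to $[0,\infty]$, put $Q_w(x,a)=c(x,a)+E\,w(x')$, where $x'$ is the outcome of $a$.

Let $v^*$ be the optimal expected total cost, and write $Q^*$ for $Q_{v^*}$. The only result we import is the Bellman equation for nonnegative costs [11]:

$$v^*(s_{\rm goal})=0,\qquad v^*(x)=\min_a Q^*(x,a)\quad(x\ne s_{\rm goal}).\tag{1}$$

Infinite values are allowed, and an empty minimum is $\infty$. We call $x$ a *dead end* if $v^*(x)=\infty$, and we call $w$ *admissible* if $0\le w\le v^*$.

### 2.1 Building the Compressed MDP

A *compressed action* $\alpha$ from a non-goal state $s$ is a path of deterministic actions from $s$ to some state $x$, followed by a stochastic action $a$ at $x$. We also allow $x=s_{\rm goal}$ with $a={\rm null}$. The *label* of $\alpha$ is $(s,x,a)$. We write $c(\alpha)$ for its total expected cost and $Q_w(\alpha)=c(\alpha)+E\,w(s')$, where $s'$ is its outcome.

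We need three elementary facts.

**(F1)** If a deterministic path of cost $d$ leads from $x$ to $y$, then $v^*(x)\le d+v^*(y)$. If the path of $\alpha$ reaches $x$ at cost $d$, then $d+v^*(x)\le Q^*(\alpha)$. Both follow by applying (1) along the path.

**(F2)** Each non-goal state $s$ with $v^*(s)<\infty$ has a compressed action $\alpha_s$ with $Q^*(\alpha_s)=v^*(s)$. To find one, follow minimizers of (1) until reaching a stochastic action or the goal. No state repeats, since each deterministic step lowers $v^*$. We fix one such $\alpha_s$ and call it the *witness* of $s$.

**(F3)** There is no infinite strictly decreasing sequence of deterministic path costs, because only finitely many paths cost less than a given number.

MCP keeps a model $M^c$ that stores, for each label found so far, the cheapest action found with that label. We call $\alpha$ *covered* if $M^c$ stores an action with the same label and no greater cost. A covered action stays covered.

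Each state of $M^c$ has a value $v(s)$ and a limit $v_{\lim}(s)$. Set $RHS(s_{\rm goal})=0$, and for other states define

$$RHS(s)=\min_{\alpha\text{ stored at }s}Q_v(\alpha),\qquad \overline{v^*}(s)=\inf_{\alpha\text{ from }s,\text{ not covered}}Q^*(\alpha).$$

The *greedy policy* picks a stored action attaining $RHS(s)$, if there is one. The *greedy states* are those it can reach from $s_{\rm start}$. Figure 1 gives the main loop.

```
M1  M^c = {s_start, s_goal}, with v = v_lim = 0 at both
M2  while some greedy state s has RHS(s) > v(s) + δ
M3      choose any such state as the pivot p
M4      (v(p), v_lim(p)) = Search(p)
M5      optionally make finitely many updates, each raising
        some v(s) to at most min(v_lim(s), RHS(s))
```

*Figure 1: The main loop. Line M5 is Requirement A of [8]. The artificial "limit action" used there is one way to enforce it, and is not counted in RHS.*

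A search may store compressed actions. It adds each new outcome $u$ to $M^c$ with $0\le v(u)=v_{\lim}(u)\le v^*(u)$, and changes nothing else in $M^c$. At the moment it returns a pair $(r,\ell)$, it should satisfy:

- **Property 1:** $0\le r\le v^*(p)$.
- **Property 2:** $r\ge RHS(p)$.
- **Property 3:** $r\le\ell\le\overline{v^*}(p)$.

In [8], $\overline{v^*}$ ranges over actions that are not in $M^c$. Counting costlier duplicates of stored actions among these would only strengthen Property 3, so Theorem 2 below applies to that reading too.

### 2.2 Searching from a Pivot

MCP-search (Figure 2) uses a parameter $\theta\ge0$ and a heuristic $h$ that is kept between calls. The entries of its queue OPEN have priorities

$$f(x,{\rm null})=g(x)+h(x),\qquad f(x,a)=g(x)+\max\{h(x),Q_h(x,a)\}.$$

We write $m$ for the smallest current priority in OPEN, with $m=\infty$ if OPEN is empty.

A call *touches* the pivot, the goal, and all successors of each state it expands. On first touching $x$, it raises $h(x)$ to at least $v(x)$ if $x\in M^c$. It may also raise $h(x)$ to any other lower bound on $v^*(x)$.

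```
Search(p)
S1   g(p) = 0, g = ∞ elsewhere; OPEN = {(p,null)}; best = null; fbest = ∞
S2   while m < min(g(s_goal), fbest + θ)
S3       remove an entry (x,a) of least priority, preferring a = null
S4       if a = null                                       // expand x
S5           for each deterministic action b at x, with outcome y
S6               h(y) = max(h(y), h(x) − c(x,b))
S7               if g(x) + c(x,b) < g(y), set g(y) = g(x) + c(x,b),
                     set parent(y) = (x,b), and put (y,null) in OPEN
S8           put (x,b) in OPEN for each stochastic action b at x
S9       else Record(x, a, f(x,a))
S10  if g(s_goal) < ∞ and g(s_goal) ≤ m, Record(s_goal, null, g(s_goal))
S11  return (fbest, m)

Record(x, a, z)
     store the parent path from p to x followed by a, unless it is covered
     if z < fbest, set fbest = z and best = (p,x,a)    // ties may go either way
```

*Figure 2: MCP-search. Line S6 is pathmax [9]. Line S10 tests explicitly that a path to the goal has been found.*

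We identify *best* with the action stored under that label. The default value of a new state is $v(u)=h(u)$.

### 2.3 Theoretical Properties and Their Proofs

We keep the theorem numbers of [8]. The proof of the main theorem, Theorem 2, does not depend on Theorem 1.

**Theorem 1.** *Suppose $v$ and $h$ are admissible when MCP-search is called. Then the call terminates, both remain admissible, and on return:*

*(a) If $best\ne{\rm null}$, then $fbest\le v^*(p)$. Also $fbest\ge Q_v(best)$, provided each state $u$ added during this call was given a value $v(u)\le h(u)$.*

*(b) If $best={\rm null}$, then $v^*(p)=fbest=\infty$.*

*(c) $fbest\le m\le\overline{v^*}(p)$.*

*Proof.* New states get admissible values, and every update of $h$ is admissible (by F1 in the case of S6). With (1), this gives at all times

$$f(x,{\rm null})\le g(x)+v^*(x),\qquad f(x,a)\le g(x)+Q^*(x,a).\tag{2}$$

Each finite $g$-value is the cost of a deterministic path from $p$, so by F3 line S7 succeeds finitely often. Hence there are finitely many expansions and insertions, and the call terminates. Whenever ${\rm parent}(y)=(x,b)$ we have $g(y)\ge g(x)+c(x,b)$. So parents lead back from $y$ to $p$ along a path of cost at most $g(y)$.

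From now on $g$ and $m$ denote final values. We claim that for every compressed action $\alpha$ from $p$,

$$Q^*(\alpha)<m\quad\Longrightarrow\quad\alpha\text{ is covered and }fbest\le Q^*(\alpha).\tag{3}$$

Let the path of $\alpha$ visit $p=x_0,\dots,x_k$ at cumulative costs $0=d_0,\dots,d_k$. Suppose $g(x_i)\le d_i$, as is true for $i=0$. The entry $(x_i,{\rm null})$ was put in OPEN when $g(x_i)$ took its final value. By (2) and F1, its priority is at most $Q^*(\alpha)<m$, so it has since been removed. Thus $x_i$ was expanded with its final $g$-value, which gives $g(x_{i+1})\le d_{i+1}$ if $i<k$. By induction, this reasoning applies to every $x_i$.

If $\alpha$ ends at the goal, then $g(x_k)\le d_k=Q^*(\alpha)<m$, and S10 calls Record. Otherwise $\alpha$ ends with a stochastic action $a$, and the last expansion of $x_k$ put $(x_k,a)$ in OPEN. By (2), its priority from then on was at most $Q^*(\alpha)<m$, so it too was removed, and S9 called Record. In both cases the recorded path costs at most $d_k$, and $z\le Q^*(\alpha)$. This proves (3).

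For (c), claim (3) gives $m\le\overline{v^*}(p)$. If $m<fbest$, the loop can only have ended with $g(s_{\rm goal})\le m<\infty$. But then S10 made $fbest\le m$, a contradiction.

Next, $fbest\le v^*(p)$. This follows from (c) if $m\le v^*(p)$, and from (3) applied to the witness $\alpha_p$ otherwise. It gives (b) and the first half of (a).

Finally, consider the Record call that last set *best*. Its outcomes had been touched, so $h\ge v$ on them, using the proviso for states added in this call. Its path cost at most the $g$-value of its endpoint at that time. So $z\ge Q_v(best)$, and later changes can only make the stored action cheaper. ∎

By F1, $fbest\le v^*(p)\le g(x)+v^*(x)$ on return. So $fbest-g(x)$ is a lower bound on $v^*(x)$ whenever $g(x)$ is finite. This is the extra bound that [8] uses to raise $h$ in later calls (see also [4, 6]).

We now turn to the main theorem. It allows any search routine, any choice of pivots, and any updates on line M5.

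**Theorem 2.** *Let $\delta\ge0$, and suppose every call to Search returns and satisfies Properties 1–3.*

*(a) The values $v$ are always admissible. On termination, every greedy state $s$ satisfies*
$$RHS(s)-\delta\le v(s)\le v^*(s).$$

*(b) If $\delta>0$, each state of finite optimal cost is the pivot finitely often. Hence a run terminates if and only if dead ends are pivots finitely often. In particular, MCP terminates if no dead end is reachable from $s_{\rm start}$.*

*Proof.* (a) Values are never negative, the goal keeps value 0, and there is nothing to bound at a dead end. For every other state $s$ of $M^c$ we maintain the invariant

$$v(s)\le v^*(s),\qquad\text{and}\qquad v_{\lim}(s)\le v^*(s)\ \text{ unless }\alpha_s\text{ is covered.}\tag{4}$$

It holds when $s$ enters $M^c$, and storing actions cannot break it. Line M4 preserves the first half by Property 1. It preserves the second half by Property 3, because an uncovered witness gives $\overline{v^*}(s)\le Q^*(\alpha_s)=v^*(s)$.

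Now consider an update of $v(s)$ on line M5. If $\alpha_s$ is not covered, the new value is at most $v_{\lim}(s)\le v^*(s)$. If it is covered, the new value is at most
$$RHS(s)\le Q_v(\alpha_s)\le Q^*(\alpha_s)=v^*(s).$$
So (4) always holds. The remaining inequality is the exit test on line M2.

(b) There are finitely many labels, and by F3 the action stored under each changes finitely often. After the last change, a search leaves $RHS(p)$ as it was on line M2, so Property 2 gives
$$r\ge RHS(p)>v(p)+\delta.$$
From then on no value decreases, and each iteration raises its pivot's value by more than $\delta$. By (a), a state $s$ can be the pivot at most $v^*(s)/\delta$ more times. ∎

The two theorems combine by induction on calls. Invariant (4) supplies the hypothesis of Theorem 1 for the next call. Theorem 1 then supplies Properties 1 and 3, which preserve (4). Property 2 was used only for calls that store nothing new. Such calls add no states, so it follows from Theorem 1(a) and (b). Thus the conclusions of Theorem 2 hold for MCP-search with an admissible initial heuristic and *any* admissible initialization of new states.

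**Corollary.** *If $0\le\delta<c_{\min}$ and a run as above terminates, the expected cost of the greedy policy from $s_{\rm start}$ is at most $\frac{c_{\min}}{c_{\min}-\delta}\,v^*(s_{\rm start})$.*

*Proof.* We may assume $v^*(s_{\rm start})<\infty$. At a non-goal greedy state $s$ of finite value, $RHS(s)\le v(s)+\delta$ is finite. So a greedy action $\alpha$ exists, and its outcomes have finite values too. Since $c(\alpha)\ge c_{\min}$,
$$(1-\delta/c_{\min})\,c(\alpha)\le c(\alpha)-\delta\le v(s)-E\,v(s').$$
Sum over the first $n$ compressed actions of an execution, stopping at the goal, and take expectations. The right side telescopes to at most $v(s_{\rm start})\le v^*(s_{\rm start})$. Let $n\to\infty$. ∎

## 3 A Study of the Assumptions

Three small examples show why our statements carry qualifications that those of [8] do not. Each uses MCP-search with $\theta=0$, an initial heuristic of zero, and no optional updates. The first two use default initial values.

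**Termination can fail when $\delta=0$.** Give the start state $s$ one action, of cost 1, which leads to $s$ or the goal with equal probability. Each search returns $1+v(s)/2$. After $n$ iterations, $v(s)=2-2^{1-n}$ and $RHS(s)-v(s)=2^{-n}>0$.

**Dead ends can prevent termination, even when $v^*(s_{\rm start})$ is finite.** Modify the example of Section 1 so that $u$ and a new state $u'$ each have a single action, of cost $1+\delta$, leading to $u$ or $u'$ with equal probability. The first search stores only the gamble. Choose $u$ and then $u'$ as pivots, and afterwards always choose one of the two with the smallest value. Values stay finite, and the chosen state has $RHS\ge v+1+\delta$. So the run never ends.

**Theorem 1(a) needs its proviso.** In the example of Section 1, initialize $v(u)=10$, which is admissible and is permitted by [8]. The first search returns $fbest=1$, while $Q_v(best)=6$.

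The first two examples rely on cycles. With ordinary capped backups, neither restriction is needed in an acyclic problem, such as the perfect-sensor domain of [8].

**Proposition.** *In the setting of Theorem 2, suppose no cycle of $M$ contains a stochastic action, and every update on line M5 raises $v(s)$ all the way to $\min\{v_{\lim}(s),RHS(s)\}$. Then MCP terminates for every $\delta\ge0$, with or without dead ends.*

*Proof.* The stored actions eventually form a fixed acyclic graph. We argue by induction from its sinks. If the values of the successors of $s$ are eventually constant, so is $RHS(s)$. From then on, one search from $s$ makes $v(s)\ge RHS(s)$, after which $s$ is never chosen or updated. Until such a search, $v_{\lim}(s)$ is constant, so M5 raises $v(s)$ at most once. Thus $v(s)$ is eventually constant and $s$ is the pivot finitely often. ∎

Theorem 2 also holds if M5 raises many values at once, producing finite values $v'$ that obey its cap with $RHS$ computed from $v'$. Only (4) needs checking. Let $s$ maximize $\lambda=v'(s)/v^*(s)$ over the non-goal states of $M^c$ that are not dead ends. If $\lambda>1$, then $s$ was raised and $v_{\lim}(s)>v^*(s)$, so $\alpha_s$ is covered. But then $v'(s)\le c(\alpha_s)+\lambda E\,v^*(s')<\lambda v^*(s)$, a contradiction.

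## 4 Discussion

The correctness of MCP's values comes down to invariant (4): a state's limit protects it until its witness is covered, and the witness protects it afterwards. The guarantees of the search come down to claim (3), whose proof never uses the selection rule on line S3.

The algorithm, the three properties, the original guarantees, and the observation that each search raises a value or improves the model are all from [8]. Fact F2 is the small part of that paper's compression equivalence that we need. The walk along a path in (3) adapts the classical argument for A* [3]. Counting increases of size $\delta$ is Bonet and Geffner's argument for Find-and-Revise [1]. The corollary is a standard residual estimate, and Hansen [2] gives related bounds for positive costs.

Two recent analyses treat related planners. Schmalz and Trevizan [10] also add actions lazily, and also prove termination by waiting until the model stops changing. Their values can exceed $v^*$, and they go on to use convergence of value iteration and to track violated constraints. Kemisetti, Shperberg and Sung [5] compress deterministic motion in an acyclic model and justify it through a correspondence between policies. For MCP, the witnesses and invariant (4) make these steps unnecessary.
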